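# Independence Tests as Comparisons: Tight Bounds for Trustworthy Causal Discovery with Two Pure Children

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear non-Gaussian causal graph can be recovered in polynomial time when each latent variable has two pure children and three neighbors. The algorithm of Li & Liu (2025) does this at cubic cost per pass and, under further graphical conditions, raises an error when the assumption fails. We determine how far this cost can be lowered in the same infinite-data setting: the model is rank-faithful, the covariance matrix is exact, and linear combinations of observed variables can be tested for independence. With $n$ observed variables, the optimal worst-case number of tests is $n\log_2 n\pm O(n)$. If edge strengths are required, the optimal exponent for arithmetic is the matrix multiplication exponent. One randomized algorithm attains both bounds and keeps the error guarantee. We also prove that, for fixed $r$, an algorithm that asks its tests in $r$ rounds needs $\Omega(n^{1+1/r})$ of them. This follows from a structure theorem: on complete graphs with generic covariance, every test that can pass at all is a conjunction of statements "$i$ precedes $j$".

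## 1 Introduction

Many methods for causal discovery with latent variables share one basic step. They use covariances to build two linear combinations of observed variables, and then test them for independence (Cai et al., 2019; Xie et al., 2020; Jin et al., 2024). Each test is expensive and can err, so the number of tests matters.

Jin et al. (2024) handle graphs with triangles, edges between observed variables, and edges from observed to latent variables, but need exponential time. Li & Liu (2025) reach polynomial time under a pure children assumption. For $n$ observed variables, their first stage costs $O(n^3)$ per bottom-up pass and their second stage costs $O(n^3)$. Their algorithm is also *trustworthy*: within a larger class of identifiable graphs, it raises an error whenever the pure children assumption fails.

This leaves open the true cost of the problem, whether trustworthiness raises it, and whether the tests must be sequential. The last question is the hardest for lower bounds. A test has $2n$ real coefficients, which can be tuned to the covariance matrix, so it might reveal a complicated property of the graph.

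Our results assume rank-faithfulness, an exact covariance matrix, and error-free yes/no tests.

- **A structure theorem.** On complete graphs with generic covariance, a test either always fails or is a conjunction of comparisons in the causal order (Thm. 1).
- **Lower bounds.** Recovery needs $\log_2 n!-1$ tests, and at least $n^{1+1/r}/30-n/2$ tests in $r$ rounds (Thm. 2). Computing the edge strengths needs $\Omega(n^\omega)$ operations, where $\omega<2.38$ is the matrix multiplication exponent (Thm. 3).
- **A matching algorithm.** Both guarantees of Li & Liu hold, under their assumptions, for a sequential algorithm with $n\log_2 n+O(n)$ tests and $O(n^{\omega+\delta})$ operations, for any $\delta>0$ (Thm. 8). Finding the latent variables and checking the assumption take only $O(n)$ of the tests.

Related works are discussed in App. A, and proofs are in App. B.

## 2 Preliminary

Let $\mathcal G$ be a directed acyclic graph on observed variables $\mathbf O$ and latent variables $\mathbf L$, with $|\mathbf O|=n$ and $|\mathbf L|=\ell$. Each variable satisfies
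$$X=\sum_{Y\in \mathrm{Pa}(X)}a_{XY}Y+\epsilon_X=\sum_Y M_{XY}\epsilon_Y .$$
Edge strengths are nonzero, and $a_{XY}=0$ for non-edges. The noises are independent, centered and non-Gaussian, with finite positive variances. We write $\mathrm{Ch}$ for children and $\mathrm{GAn}(\mathbf S)$ for $\mathbf S$ together with its ancestors. A *form* is a linear combination of variables. It *contains* the noises that have a nonzero coefficient in it.

All models are *rank-faithful*: a minor of the covariance matrix of $\mathbf O\cup\mathbf L$ vanishes only if it vanishes for all parameters on $\mathcal G$. Recovery is up to renaming and rescaling latent variables. The two assumptions below are those of Li & Liu.

**Definition 1.** A child of $X$ is *pure* if it and all its descendants have exactly one parent. These vertices then form a *pure subtree* of $X$.

**Assumption 1.** Every latent variable has at least two pure children and at least three neighbors.

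**Definition 2.** A *hanging triangle* at $W$ is a pair $U,V$ with $\mathrm{Pa}(U)=\{W\}$ and $\mathrm{Pa}(V)=\{W,U\}$, where all other descendants of $U$ have one parent. A latent variable $L$ is *pathological* in two cases.

- (I) It has one parent $T$ and three children. Two form a hanging triangle. The third has parent set $\{T,L\}$, and all its descendants have one parent.
- (II) It has no parent, and its children form two hanging triangles.

A *bottleneck* for $\mathbf S$ is a set that meets every directed path from $\mathbf S$ to $\mathbf O$, including paths of length zero.

**Assumption 2.** (1) If $L$ is latent and $X\ne L$, then $\mathrm{Ch}(L)\not\subseteq\mathrm{Ch}(X)\cup\{X\}$. (2) For every $X$, the set $\mathrm{Ch}(X)$ is its own unique smallest bottleneck. (3) No latent variable is pathological.

*Remark.* Parts (1) and (2) are the identifiability conditions of Adams et al. (2021). Asmp. 1 implies Asmp. 2 (Lem. 1). Li & Liu prove recovery under Asmp. 1, and an error when only Asmp. 2 holds.

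**§ Cost Model.** An algorithm receives $\Sigma=\mathrm{Cov}(\mathbf O)$. It can do exact real arithmetic, compare numbers, and draw uniform random reals. A *test* names two forms in $\mathbf O$ and *passes* if they are independent. In an *$r$-round* algorithm, tests come in $r$ batches, each chosen before any of its answers is seen. Tests and arithmetic operations are counted separately, in the worst case.

Independence of two vectors of forms is decided almost surely by one test between random combinations of their entries. So our lower bounds also hold when a vector test counts as one test. Adding artificial noise to observed variables, as Li & Liu do, gives no extra power, because the algorithm knows which artificial noises two forms share.

## 3 Limits of Efficient Causal Discovery

**§ High-level Overview.** We build models that share one covariance matrix and differ in their causal order. We describe what any test can reveal about that order (Thm. 1), and then count the possible outcomes of a batch of tests (Thm. 2).

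### 3.1 Independence Tests

**§ Construction.** Let $\Gamma$ be an $m\times m$ positive definite matrix. Call it *generic* if its entries on and above the diagonal are algebraically independent over $\mathbb Q$. Almost every $\Gamma$ is generic. For an order $\pi$ of $\{1,\dots,m\}$, use $\Gamma$ to regress each variable on its predecessors. Take the regression coefficients as strengths, and take independent non-Gaussian noises with the residual variances. This gives a model $\mathcal M_\pi$ with covariance $\Gamma$.

**Theorem 1.** Let $\Gamma$ be generic, and fix a test with arbitrary real coefficients. If it passes in some $\mathcal M_\pi$, there are sets $S_1\subseteq\dots\subseteq S_k$ and $T_1\supseteq\dots\supseteq T_k$, with $k\ge0$, such that for every order $\sigma$,
$$\text{the test passes in }\mathcal M_\sigma\iff \text{for each } s,\ \text{all of }S_s\text{ precedes all of }T_s\text{ in }\sigma .$$

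*Example.* The test with coefficient vectors $e_i$ and $\Gamma^{-1}e_j$, where $i\neq j$, passes exactly when $i$ precedes $j$.

*Intuition.* Along a passing order, the two forms take turns collecting noises. Perturbing $\Gamma$ shows that the sequence of collected pieces is the same for all passing orders.

**Theorem 2.** Let $0\le\ell\le n/2$ and $m=n-\ell\ge2$. Suppose an algorithm uses at most $q$ tests and recovers $\mathcal G$ with probability at least $1/2$ on every model with $n$ observed and $\ell$ latent variables that satisfies Asmp. 1. Then:

1. $q\ge\log_2 m!-1\ge m\log_2 m-1.45m$.
2. If it uses $r$ rounds, then $q\ge m^{1+1/r}/30-m/2$.

*Remark.* No bound on computation is assumed. A non-adaptive algorithm needs $\Omega(n^2)$ tests, and an algorithm with $O(n\log n)$ tests needs $(1-o(1))\log n/\log\log n$ rounds. On the models $\mathcal M_\pi$, the exponent in (2) is exact: the example supplies comparisons, and randomized sorting in a fixed number $r$ of rounds takes $O(m^{1+1/r})$ expected comparisons (Alon et al., 1986).

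### 3.2 Arithmetic Operations

**Theorem 3.** Suppose an algorithm outputs the edge strengths with probability at least $1/2$ on every model with $n$ observed variables and no latent ones. Then it needs at least $\lfloor n/3\rfloor^\omega/2$ multiplications and divisions, however many tests it uses.

## 4 Optimal and Trustworthy Causal Discovery

We keep the two-stage plan of Li & Liu, with a different search in each stage.

### 4.1 Stage 1: Identifying Latent Variables

**§ High-level Overview.** Covariances select the pairs that are worth testing. Each such pair is examined once, with at most seven tests. Under Asmp. 1, only $O(n)$ pairs are ever examined.

**§ Initialization.** We maintain an *active set* $\mathbf C$. Each $X\in\mathbf C$ has a set $\mathbf B_X$ of variables removed below it, and we call $\{X\}\cup\mathbf B_X$ its *block*. It also has two *surrogates* $X^+,X^-$, each a multiple of one observed variable in its block. Put $s(X,Y)=\mathrm{Cov}(X^+,Y^-)$. Initially $\mathbf C=\mathbf O$, $\mathbf B_X=\emptyset$ and $X^\pm=X$.

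To test two forms in $\mathbf C$, we use the $+$ surrogates on the left and the $-$ surrogates on the right. To test against a set, we use a random combination of its members.

**Definition 3.** Let $\mathbf R=\mathbf C\setminus\{U,V\}$. The active pair $\{U,V\}$ is a *candidate* if $s(U,V)\ne0$ and the rows of $s$ satisfy $s(V,\mathbf R)=\mu\, s(U,\mathbf R)\neq0$ for some $\mu$.

**§ Examining a Pair.** While some candidate has never been examined, apply the following steps to it. A removed variable's block is added to the block of its recorded parent. Raise an error if more than $7n$ pairs would be examined.

1. Test $V-\mu U$ against $\mathbf R$. If this fails, stop.
2. Test $V-\mu U$ against $U$. If this passes, record $U\to V$ with strength $\mu$, remove $V$, and stop. Otherwise try the same with $U,V$ exchanged and $1/\mu$ in place of $\mu$.
3. Look for $W\in\mathbf R$ with $s(U,V)s(W,W)=s(U,W)s(V,W)$. If there is one, record $W\to X$ with strength $s(X,W)/s(W,W)$ for $X=U,V$, remove both, and stop.
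4. Run the triangle check below. If it reports a triangle, stop.
5. Replace $U,V$ by a new latent variable $W$, with $W^+=U^+$ and $W^-=V^-/\mu$. Record $W\to U$ and $W\to V$ with strengths $1$ and $\mu$.

**§ Triangle Check.** List twice each observed variable that is correlated with $U^+$ and lies outside the blocks of $U$ and $V$. Give two entries the *color*
$$\kappa(Y,Y')=\frac{\mathrm{Cov}(Y,Y')}{\mathrm{Cov}(U^+,Y)\,\mathrm{Cov}(U^+,Y')}.$$
While three consecutive entries have $\kappa(Y_1,Y_2)\ne\kappa(Y_2,Y_3)$, delete $Y_2$. Let $Y,Y'$ be the first two remaining entries, and solve
$$\begin{aligned}s(V,U)&=\alpha\, s(U,U)+\beta\,\mathrm{Cov}(Y,U^+),\\ \mathrm{Cov}(V^+,Y')&=\alpha\,\mathrm{Cov}(U^+,Y')+\beta\,\mathrm{Cov}(Y,Y').\end{aligned}\tag{1}$$
If the solution is unique and $\alpha\ne0$, test $V^+-\alpha U^+-\beta Y$ against $U^-$. Solve and test for both orders of $U,V$ and both orders of $Y,Y'$. Report a triangle if any of these tests passes.

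*Remark.* This test is a version of Li & Liu's quintuple constraint. They search over all auxiliary pairs $Y,Y'$, whereas the deletion rule selects one pair without any test.

Say that $W$ *splits* a set of observed variables if it belongs to the set, or if the members correlated with $W$ can be divided into two nonempty parts that $W$ d-separates.

**Condition 1.** There is an induced subgraph $\mathcal H$ of $\mathcal G$ that is closed under taking parents. The active variables are distinct vertices of $\mathcal H$ and include all its observed vertices. The sets $\mathbf B_X$ partition the vertices outside $\mathcal H$. All parents of vertices in $\mathbf B_X$ lie in the block of $X$, and the errors $X^\pm-X$ contain only noises from $\mathbf B_X$. Each active $X$ is of one of two kinds.

- *Sound.* Every vertex of $\mathbf B_X$ has one parent, and that edge is recorded with its strength. Every latent variable in the block has at least two children in $\mathbf B_X$ and at least three neighbors. The two errors share no noise.
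- *Faulty.* $X$ is latent, and $\mathbf B_X$ consists of a hanging triangle at $X$ and its descendants. The two errors share a noise. $X$ does not split the observed variables outside $\mathbf B_X$.

The vertices of $\mathcal H$ outside $\mathbf C$ are called *unidentified*.

**Theorem 4.** Under Asmp. 2 and Cond. 1, a candidate passes step 1 exactly when it has one of the following types in $\mathcal H$, up to exchanging $U,V$.

- *Pendant:* $V$ is a leaf whose only parent is $U$.
- *Sibling:* $U,V$ are leaves with the same single parent $W$.
- *Triangle:* $\mathrm{Pa}(U)=\{W\}$, $\mathrm{Ch}(U)=\{V\}$, $\mathrm{Pa}(V)=\{W,U\}$, and $V$ is a leaf.

*Remark.* This classification is due to Li & Liu. We include a short proof.

**Theorem 5.** Under Asmp. 2, Cond. 1 holds throughout stage 1, and examining a pendant or sibling candidate removes its leaves. Under Asmp. 1, no variable is ever faulty.

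**Theorem 6.** Under Asmp. 1, stage 1 examines fewer than $7n$ pairs and ends with no unidentified variable.

### 4.2 Stage 2: Inferring Causal Relations

**§ High-level Overview.** We sort the active variables by binary search, and then check each regression residual with one test.

**§ Sorting.** Raise an error unless the matrix $s$ on $\mathbf C$ is positive definite. Put $Z_Y=\sum_X (s^{-1})_{YX}X$ and draw random weights $\rho_Y$. Say that a set $\mathbf T$ *hits* $X$ if the test of $\sum_{Y\in\mathbf T}\rho_YZ_Y$ against $X$ fails.

To *visit* $X$, first mark it. While the unmarked variables hit $X$, find one that hits $X$ by binary search and visit it. Then append $X$ to the order. Start new visits until all variables are marked. The searches descend a fixed balanced binary tree on $\mathbf C$, skipping branches with no unmarked variable.

**§ Checking.** Let $X_1,X_2,\dots$ be the resulting order. Factor $s=(I-A)^{-1}D(I-A)^{-\top}$, with $A$ strictly lower triangular and $D$ diagonal. For each $k\ge2$, test $X_k-\sum_{j<k}A_{kj}X_j$ against $\{X_1,\dots,X_{k-1}\}$. Raise an error if a test fails. Otherwise output the recorded edges together with those of $A$.

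**Theorem 7.** Assume Asmp. 2 and Cond. 1. If no variable is faulty or unidentified, stage 2 outputs $\mathcal G$ and its strengths. Otherwise it raises an error.

### 4.3 Summary

**Theorem 8.** Fix $\delta>0$ and a rank-faithful model satisfying Asmp. 2. With probability one, the algorithm outputs $\mathcal G$ and its strengths if Asmp. 1 holds, and raises an error otherwise. It uses $O(n^{\omega+\delta})$ arithmetic operations and at most $n\log_2n+53n$ tests. Under Asmp. 1 it uses at most $(n-\ell)\log_2(n-\ell)+53n$ tests.

*Remark.* By Thm. 2, the optimal number of tests for $\ell\le n/2$ is $(n-\ell)\log_2 n\pm O(n)$, with or without trustworthiness.

## 5 Conclusion

Under the pure children assumption, causal discovery takes as many independence tests as sorting takes comparisons, up to $O(n)$. It also obeys the lower bound for sorting in few rounds. Trustworthiness changes neither the leading term of the test count nor the arithmetic exponent.

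**Limitations.** First, the results concern infinite data. They do not count the cost of estimating $\Sigma$ or running a test, and a test on a random combination may have low power. Second, the lower bounds do not cover methods that read real-valued higher-order statistics. Third, our algorithm is sequential. We do not know whether $O(n^{1+1/r})$ tests in $r$ rounds suffice for every graph satisfying Asmp. 1.

## A Related Works

The closest work is Li & Liu (2025). We take from it the assumptions, the two-stage plan, the paired surrogates, the three types of pairs, the quintuple constraint, and the idea that stage 2 exposes a wrongly merged triangle. The form $V-\mu U$ is the pseudo-residual of Cai et al. (2019). Cai et al. (2025) and Dai et al. (2026) treat other graph classes using cumulants and overcomplete independent component analysis, which lie outside our cost model.

Without latent variables, DirectLiNGAM (Shimizu et al., 2011) evaluates cubically many pairwise independences, and Zhao et al. (2021) use quadratically many per topological layer. Schultheiss & Bühlmann (2023) observed that the residual of a variable on all others is independent of its non-descendants. Stage 2 combines their observation with group testing and depth-first search. Franquesa Monés et al. (2026) prove lower bounds for conditional independence tests. Their oracle and their target, the Markov equivalence class, differ from ours.

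For single comparisons, the bound $\Omega(m^{1+1/r})$ goes back to Häggkvist & Hell (1981); see also Alon et al. (1986) and Boppana (1989). Our Lem. 2 extends the classical count of acyclic orientations by degree sequences, using the fact that a vertex of a Minkowski sum determines its summands. Thm. 1 is what makes such a count apply to independence tests, and we know of no earlier version of it. Thm. 3 applies a standard method of Strassen (1973).

## B Proof

### B.1 Important Lemmas

We use four facts. The last three rely on rank-faithfulness.

- **(F1)** Two forms are independent exactly when they share no noise. This is the Darmois–Skitovich theorem (Kagan et al., 1973).
- **(F2)** $M_{XY}\neq0$ exactly when $Y\in\mathrm{GAn}(X)$. Indeed, $M_{XY}\mathrm{Var}(\epsilon_Y)$ is the partial covariance of $X$ and $Y$ given $\mathrm{Pa}(Y)$, which is a ratio of minors.
- **(F3)** A partial covariance of distinct variables vanishes exactly under d-separation (Spirtes et al., 2000). In particular, $X,Y$ are correlated exactly when $\mathrm{GAn}(X)\cap\mathrm{GAn}(Y)\ne\emptyset$.
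- **(F4)** If $\mathrm{Cov}(\mathbf S,\mathbf T)$ has rank one, then some vertex lies on all directed paths from $\mathrm{GAn}(\mathbf T)$ to $\mathbf S$, or some vertex lies on all directed paths from $\mathrm{GAn}(\mathbf S)$ to $\mathbf T$. This is trek separation in rank one (Sullivant et al., 2010).

Under Asmp. 2(1), every latent variable has at least two children. Under Cond. 1, an unidentified variable has all its neighbors in $\mathcal H$, so every leaf of $\mathcal H$ is active.

For a fixed model, the algorithm has finitely many possible states apart from its random weights. Almost surely, therefore, no random combination has an accidental cancellation. Thms. 4–7 are stated on this event.

**Lemma 1.** Asmp. 1 implies Asmp. 2.

*Proof.* If $X\neq L$, a pure child of $L$ other than $X$ lies outside $\mathrm{Ch}(X)\cup\{X\}$. This gives (1). A pathological variable has no pure child, which gives (3).

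For (2), assign to each $Y\in\mathrm{Ch}(X)$ the region made of $Y$ and its pure subtrees. These regions are disjoint, since otherwise one child of $X$ would lie in a pure subtree of another and could not have $X$ as a parent. A bottleneck contains $Y$, or else $Y$ is latent and the bottleneck meets two of its pure subtrees. Hence every bottleneck other than $\mathrm{Ch}(X)$ is larger. ∎

**Lemma 2.** As the order of $m$ items varies, $q$ conjunctions of comparisons take at most $\big(2e(1+2q/m)\big)^m$ joint values.

*Proof.* Let $E_t$ consist of $0$ and the vectors $e_i-e_j$ for which conjunction $t$ requires $i$ before $j$. For an order $\pi$, put $x_i=2^{\text{position of }i}$. The differences $x_i-x_j$, $i\ne j$, are distinct and nonzero, so $d\cdot x$ has a unique maximizer $d_t(\pi)$ in $E_t$. Conjunction $t$ holds exactly when $d_t(\pi)=0$.

Suppose $\sum_td_t(\sigma)=\sum_td_t(\pi)$. Each $d_t(\sigma)\cdot x\le d_t(\pi)\cdot x$, and the two sides have equal sums. Hence $d_t(\sigma)=d_t(\pi)$ for every $t$, so the sum determines all $q$ values. It is an integer vector of $\ell_1$-norm at most $2q$. There are at most $2^m\binom{2q+m}{m}\le(2e(1+2q/m))^m$ such vectors. ∎

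### B.2 Proof of Theoretical Results in Sec. 3

**Proof of Theorem 1.** Identify forms with vectors in $\mathbb R^m$, with inner product $\langle a,b\rangle=a^\top\Gamma b$. Let $a_P$ be the orthogonal projection of $a$ onto the coordinate subspace $\mathbb R^P$. Let $P_0\subset\dots\subset P_m$ be the prefixes of an order. The increment $a_{P_k}-a_{P_{k-1}}$ is the component of $a$ along the $k$-th noise. By (F1), the test $(a,b)$ passes exactly when, at each step, at least one of the two increments is zero.

*Step 1: an invariant.* Collect all equalities $a_P=a_Q$ that hold. They form a linear system in $a$ whose coefficients are rational functions of $\Gamma$ over $\mathbb Q$. By genericity, a minor of this system that vanishes at $\Gamma$ vanishes identically. So its rank is constant near $\Gamma$. For any symmetric $\Delta$, Cramer's rule then gives a differentiable curve $a(t)$, with $a(0)=a$, that satisfies the same equalities for $\Gamma+t\Delta$. Write $a_P(t)$ for its projections under $\Gamma+t\Delta$.

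Fix a passing order and put $w_k=b_{P_k}-b_{P_{k-1}}$, computed at $t=0$. Since $w_k\in\mathbb R^{P_k}$,
$$w_k^\top(\Gamma+t\Delta)\big(a(t)-a_{P_k}(t)\big)=0 .$$
If $w_k\neq0$, then $a_{P_k}(t)=a_{P_{k-1}}(t)$ stays in $\mathbb R^{P_{k-1}}$, so its derivative is orthogonal to $w_k$. Differentiating at $0$ and summing over $k$ gives
$$\langle b,\dot a(0)\rangle+b^\top\Delta a=\sum_k w_k^\top\Delta\,a_{P_k}.$$
The left side does not depend on the order, and $\Delta$ is arbitrary. So the symmetric part of $\sum_k w_ka_{P_k}^\top$ is the same for all passing orders. The same is then true of the self-adjoint operator
$$K=\sum_k a_{P_k}\odot w_k,\qquad\text{where }(u\odot v)x=\langle v,x\rangle u+\langle u,x\rangle v .$$

*Step 2: the invariant determines the runs.* List the nonzero increments along a passing order, each labelled $a$ or $b$, and add up consecutive increments with the same label. This gives nonzero, mutually orthogonal *runs* $u_1,\dots,u_h$ with alternating labels. The runs labelled $a$ sum to $a$, and the others sum to $b$. Moreover,
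$$K=\sum u_s\odot u_t,\quad\text{over } s<t \text{ with } u_s \text{ labelled } a \text{ and } u_t \text{ labelled } b .$$

We claim that $(a,b,K)$ determines any such labelled sequence. If $a=0$ or $b=0$, there is at most one run and the claim is clear. Otherwise $h\geq2$.

- If $u_1$ is labelled $b$, then $Ku_1=0$ and $\langle u_1,b\rangle\ne0$. So $b$ is not in the range of $K$.
- If $u_1$ is labelled $a$, then $Ku_1=\|u_1\|^2b$ and $Ku_2=\|u_2\|^2u_1$. So $u_1/\|u_1\|^2$ is the unique preimage of $b$ in the range of $K$.

Thus the first label is determined, and so is $u_1$ when that label is $a$. When it is $b$, exchange $a$ and $b$, which replaces $K$ by $a\odot b-K$. Deleting a first run labelled $a$ replaces the triple by $(a-u_1,\,b,\,K-u_1\odot b)$. Induction proves the claim. Hence all passing orders have the same runs.

*Step 3: the comparisons.* For $1\le s<h$, let $S_s$ be the union of the supports of $u_1,\dots,u_s$, and let
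$$T_s=\{j:\langle e_j,u_t\rangle\ne0\text{ for some }t>s\}.$$
In a passing order, the prefix at the end of run $s$ contains $S_s$ and misses $T_s$.

Conversely, suppose each $S_s$ precedes $T_s$ in $\sigma$. Let $Q_s$ be the shortest prefix containing $S_s$, with $Q_0=\emptyset$ and $Q_h=\{1,\dots,m\}$. These prefixes are nested, and $u_s$ lies in $\mathbb R^{Q_s}$ and is orthogonal to $\mathbb R^{Q_{s-1}}$. So $u_s$ contains only noises from $Q_s\setminus Q_{s-1}$. Different runs share no noise, and the test passes. ∎

**Proof of Theorem 2.** In $\mathcal M_\pi$, declare variables $1,\dots,\ell$ latent and give each of them two new observed pure children. There are now $n$ observed variables. Choose the entries of $\Gamma$, the new strengths and the new noise variances to be algebraically independent, and the same for all $\pi$.

The parameters of $\mathcal M_\pi$ and the entries of $\Gamma$ are equal in number, and are rational functions of each other. So each extended model has algebraically independent parameters. It is therefore rank-faithful, the graph of $\mathcal M_\pi$ is complete, and Asmp. 1 holds. The $m!$ extended models have distinct graphs and the same $\Sigma$.

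A form in $\mathbf O$ is a form in the $m$ original variables plus a combination of the new noises, with coefficients that do not depend on $\pi$. If two forms share a new noise, their test always fails. Otherwise Thm. 1 applies. So every test is constant or is a conjunction of comparisons.

By averaging, we can fix the random draws so that the algorithm succeeds on at least $m!/2\ge(m/e)^m$ orders. These orders give distinct sequences of answers. There are at most $2^q$ such sequences, which proves (1).

With $r$ rounds, Lem. 2 bounds the number of outcomes of each round given the earlier ones. Thus $(2e(1+2q/m))^{mr}\ge(m/e)^m$, and so $1+2q/m\ge m^{1/r}/(2e^2)$. Since $4e^2<30$, (2) follows. ∎

**Proof of Theorem 3.** Use complete graphs in one fixed order, and let $A(\Sigma)$ be the matrix of regression coefficients. By Fubini's theorem, we can fix the random draws so that the algorithm succeeds on a set of $\Sigma$ of positive measure. One sequence of branches and test answers occurs on a subset of positive measure. The corresponding straight-line program therefore computes the rational function $A(\Sigma)$. Let it have $N$ multiplications and divisions.

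Take $\Sigma_0=LDL^\top$ in that subset, with $L$ unit lower triangular and $D$ diagonal. For symmetric $E$,
$$I-A(D+E)=\big(I-A(L(D+E)L^\top)\big)L .$$
So $A(D+E)$ is computed by a program that is defined at $E=0$ and has at most $N$ nonlinear operations.

Put $k=\lfloor n/3\rfloor$. Let $E$ have $k\times k$ blocks $E_{21}=P$ and $E_{32}=Q$, their transposes, and zeros elsewhere. Expanding the regression formula shows that the quadratic Taylor term of block $(3,1)$ of $A(D+E)$ is $-QD_2^{-1}PD_1^{-1}$.

The quadratic term of a product or quotient is a linear combination of the quadratic terms of its operands, plus one product of linear functions (Strassen, 1973). After rescaling, the entries of $QP$ therefore lie in the span of $N$ such products. Taking bilinear parts shows that $k\times k$ matrix multiplication has tensor rank at most $2N$. This rank is at least $k^\omega$ (Bürgisser et al., 1997, Ch. 15). ∎

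### B.3 Proof of Theoretical Results in Sec. 4.1

**Proof of Theorem 4.** Put $F=V-\mu U$ and $\mathbf A=\mathrm{GAn}(\mathbf R)$. Errors from different blocks share no noise. By (F1) and (F2), step 1 passes exactly when $F$ contains no noise from $\mathbf A$. For a pendant pair $F=\epsilon_V$, and for the other two types $F$ combines $\epsilon_U$ and $\epsilon_V$. So all three types pass.

Conversely, suppose step 1 passes. Substitute into $F$ the structural equations of the vertices outside $\mathbf A$. This writes $F$ in terms of the variables in $\mathbf A$ and the noises outside $\mathbf A$. The coefficient of every variable in $\mathbf A$ must vanish.

*Case 1: some unidentified $L$ is outside $\mathbf A$.* Every directed path from $L$ to $\mathbf O$ meets $\mathbf C$, so $\{U,V\}$ is a bottleneck for $\mathrm{Ch}(L)$. Asmp. 2(2) gives $\mathrm{Ch}(L)=\{U,V\}$. By Asmp. 2(1), $U,V$ are nonadjacent and have no other common parent. Hence the vertices of $\mathcal H$ outside $\mathbf A$ are exactly $L,U,V$, and $U,V$ are leaves. For $T\in\mathbf A$,
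$$a_{VT}-\mu a_{UT}+(a_{VL}-\mu a_{UL})a_{LT}=0 .$$
If $T$ were a parent of $U$, this would force $T\to L$. Replacing $L$ by $V$ in $\mathrm{Ch}(T)$ would then contradict Asmp. 2(2). The same argument applies with $U,V$ exchanged. So the pair is a sibling pair.

*Case 2: all unidentified variables are in $\mathbf A$.* Let $V$ come after $U$ in a topological order. Then $F$ contains $\epsilon_V$, so $V\notin\mathbf A$ and $V$ is a leaf. If $U\in\mathbf A$, the vanishing coefficients give $\mathrm{Pa}(V)=\{U\}$.

Otherwise $U$ has no child in $\mathcal H$ except possibly $V$, and $a_{VT}=(\mu-a_{VU})a_{UT}$ for all $T\in\mathbf A$. If these strengths all vanish, the pair is pendant, because $V$ is correlated with $U$. If not, $U,V$ have the same nonempty set of parents in $\mathbf A$. Two such parents $T,T'$ would make $\mathrm{Cov}(\{U,V\},\{T,T'\})$ singular, since $F$ is uncorrelated with both. But this minor is nonzero when only $T\to U$ and $T'\to V$ have nonzero strength. By rank-faithfulness there is only one such parent, so the type is sibling or triangle. ∎

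**Proof of Theorem 5.** Cond. 1 holds initially with $\mathcal H=\mathcal G$. Assume it holds, and consider a pair that passes step 1, named as in Thm. 4.

*Claim 1: none of $U,V,W$ is faulty.* A faulty variable is not a leaf of $\mathcal H$, since its children would then be just a hanging triangle, contradicting Asmp. 2(1). So $V$ is sound, as is $U$ in a sibling pair. The other cases are as follows.

- In a triangle, a faulty $U$ would be pathological of type I.
- In a pendant pair, $U$ d-separates the block of $V$ from everything else. Both $V^+$ and a surrogate of some member of $\mathbf R$ are correlated with $U$. So $U$ splits the observed variables outside $\mathbf B_U$ and is not faulty.
- In a sibling pair, $W$ d-separates the block of $U$ from everything else, including $V^+$. So $W$ is not faulty, for the same reason.
- In a triangle, a faulty $W$ has a neighbor $T\ne U,V$ in $\mathcal H$, as otherwise it is pathological of type II. Some directed path from $T$ to $\mathbf O$ avoids $W$. This is clear if $T$ is observed or is a child of $W$, and otherwise holds because $\{W\}$ is not a bottleneck for $\mathrm{Ch}(T)$. The endpoint is correlated with $W$ and lies outside the blocks of $U,V,W$. Since $W$ d-separates the blocks of $U,V$ from everything else, it splits the observed variables outside $\mathbf B_W$, a contradiction.

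*Claim 2: steps 2 and 3 act correctly.* For a pendant pair, $F=\epsilon_V$ is independent of $U$ but not of $V$. For the other types, $F=\epsilon_V+(a_{VU}-\mu)\epsilon_U$. Here $\mu\ne a_{VU}$, because $a_{VW}=(\mu-a_{VU})a_{UW}\ne0$, so both tests fail. Thus step 2 acts exactly on pendant pairs, in the right direction.

For a sound $X\in\mathbf R$, the equality in step 3 says that $U,V$ have zero partial covariance given $X$. By (F3), this holds exactly for a sibling pair with $X=W$. For a faulty $X$, it says that $\mathrm{Cov}(\{U,X^+\},\{V,X^-\})$ is singular. This minor is not identically zero: setting the two edges from $X$ into $\mathbf B_X$ to zero makes the matrix diagonal, with generically nonzero entries. Hence step 3 acts exactly on sibling pairs whose parent is active, and finds that parent.

*Claim 3: step 4 never reports a sibling pair. It reports a triangle pair whenever $W$ splits the observed variables outside the blocks of $U,V$.* For siblings and $\alpha\neq0$, both sides of the test contain $\epsilon_U$. The other order is symmetric.

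For a triangle, there is $\lambda\ne0$ with $\mathrm{Cov}(U^+,Y)=\lambda\,\mathrm{Cov}(W,Y)$ for every observed $Y$ outside the two blocks. Using $V^+$ would only rescale all colors. So two entries have color $\kappa^*=1/(\lambda^2\mathrm{Var}\,W)$ exactly when their partial covariance given $W$ is zero. By the splitting hypothesis, the list has two nonempty sides with all cross pairs of color $\kappa^*$. If $W$ is observed, one side is a single copy of $W$.

When $Y_2$ is deleted, its two colors differ, so it is on the same side as $Y_1$ or $Y_3$. Both sides therefore stay nonempty. At the end, all consecutive pairs have the same color, and one of them is a cross pair. Thus $\kappa(Y,Y')=\kappa^*$.

Suppose both $Y$ and $Y'$ can be reached from ancestors of $W$ by directed paths avoiding $W$. Then they are equal and different from $W$, or they are d-connected given $W$. In either case their partial covariance is nonzero, a contradiction. So, after naming them suitably, $Y=cW+\eta$, where $c\ne0$ and $\eta$ shares no noise with $W$. Also, $\eta$ contains no noise from the two blocks, and $\mathrm{Cov}(\eta,Y')=0$.

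Put $\alpha=a_{VU}\ne0$ and $\beta=a_{VW}/c$. Then $V-\alpha U-\beta Y=\epsilon_V-\beta\eta$, so these values solve (1) and the test passes. The solution is unique, because the determinant of (1) is
$$\mathrm{Cov}(U,Y)\,\mathrm{Cov}(U,Y')\,\big(\kappa^*\mathrm{Var}\,U-1\big),$$
and $\mathrm{Var}\,U>\lambda^2\mathrm{Var}\,W$. This proves Claim 3.

Steps 2 and 3 preserve Cond. 1, since they attach sound blocks to a sound parent by correct edges. In a triangle, a sound active $W$ is observed or has two pure subtrees, so it satisfies the hypothesis of Claim 3. Hence step 5 is reached only when $W$ is unidentified.

In step 5, scale $W$ so that its total effect on $W^+$ is $1$. By the definition of $\mu$, its total effect on $W^-$ is also $1$. For a sibling pair, $W$ is then sound, and it has a third neighbor because it is correlated with a member of $\mathbf R$. For a triangle, both errors contain the noise of the earlier member, so $W$ is faulty by Claim 3. Under Asmp. 1, every latent $W$ has two pure subtrees, so no triangle reaches step 5. ∎

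**Proof of Theorem 6.** Pure subtrees are restricted to $\mathcal H$ in this proof.

*Claim: if a candidate fails step 1, then one member is an ancestor of the other, and each has at most two active ancestors.*

Apply (F4) to $\{U,V\}$ and $\mathbf R$, and let $W$ be the resulting vertex. If $W$ lies on all paths from $\mathrm{GAn}(\mathbf R)$ to $\{U,V\}$, then $M_{UW}V-M_{VW}U$ shares no noise with $\mathbf R$, and the candidate passes. So $W$ lies on all paths from $\mathrm{GAn}(\{U,V\})$ to $\mathbf R$. Therefore
$$\mathbf N=\mathrm{GAn}(\{U,V\})\setminus\{U,V,W\}$$
contains only unidentified variables, which proves the second assertion.

Suppose neither of $U,V$ is an ancestor of the other. We show that they are siblings, which contradicts Thm. 4.

If $\mathbf N=\emptyset$, their common ancestor is $W$, and it is the only parent of each. By acyclicity, neither has a descendant in $\mathbf R$. So both are leaves, and they are siblings.

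Otherwise take $T\in\mathbf N$. A pure subtree of $T$ that misses $W$ has no active vertex besides $U,V$, and these can only be leaves of it. Its internal vertices are unidentified and have at least two children each. So it is a single leaf, or it shows that $U,V$ are siblings. If two pure subtrees of $T$ miss $W$, we again get siblings. We may therefore assume that every $T\in\mathbf N$ is the only parent of a leaf in $\{U,V\}$, and has $W$ in another pure subtree.

Take the topologically first $T\in\mathbf N$, and say its leaf is $U$. It has no parent, because none of $U,V,W$ can be one. So it has a third child $T'$. Paths from $T$ through $T'$ avoid $U$ and $W$, so they contain no active variable except $V$. Since an unidentified variable has two active descendants, $T'=V$, and $V$ is a leaf. No other member of $\mathbf N$ can now be the only parent of $U$ or $V$, so $\mathbf N=\{T\}$. Finally, $W$ lies in a pure subtree and cannot be a second parent of $V$. So $U,V$ are siblings, and the claim follows.

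*Counting.* Fewer than $n$ examinations change $\mathbf C$, since each one shrinks it. So at most $2n$ variables are ever active. By Thm. 5, every other examined pair is a triangle or fails step 1. Charge it to its descendant member $V$.

At most one triangle is charged to $V$. Active ancestors of $V$ stay active as long as $V$ does, so the claim shows that at most two failures are charged to $V$. The total is less than $n+3\cdot2n=7n$.

*Completeness.* Suppose $L$ is unidentified at the end. Take a deepest vertex $V$ in its pure subtrees, with parent $W$. We find a pair $\{U,V\}$ and an active $Z$ outside it that is correlated with $W$.

- If $W$ is active, put $U=W$. The pair is pendant. Let $Z$ be a leaf of another pure subtree of $L$.
- Otherwise $W$ has another pure child $U$, which is also a leaf, and the pair is a sibling pair. Let $T$ be a third neighbor of $W$. If $T$ is active, put $Z=T$. If not, let $Z$ be a leaf of a pure subtree of $T$ that misses $W$.

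The pair is thus a candidate, so it was examined at some earlier time. It was not removed then. By Thm. 5, a member that is now a leaf, say $V$, had a child at that time, and hence an active descendant $Y$ outside the pair.

Blocks only merge, so some $Z'$ in the final block of $Z$ was also active at that time. This $Z'$ is correlated with $W$ and does not descend from a leaf of the pair. Proportionality in column $Z'$ forces $V-\mu U$ to equal $\epsilon_V$ in the pendant case, and $\epsilon_V-\mu\epsilon_U$ in the sibling case. Either form is correlated with $Y$. So the pair was not a candidate at that time, a contradiction. ∎

### B.4 Proof of Theoretical Results in Secs. 4.2 and 4.3

**Proof of Theorem 7.** First suppose that no variable is faulty or unidentified. Then $s=\mathrm{Cov}(\mathbf C)$, and tests on surrogates agree with tests on the active variables themselves. Inverting the structural equations gives
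$$Z_Y=\frac{\epsilon_Y}{\mathrm{Var}\,\epsilon_Y}-\sum_{X\in\mathrm{Ch}(Y)\cap\mathbf C}\frac{a_{XY}\,\epsilon_X}{\mathrm{Var}\,\epsilon_X}.$$
By (F1) and (F2), a set not containing $X$ hits $X$ exactly when it contains an ancestor of $X$.

When $X$ is appended, all its ancestors are marked. Every other marked variable that is not yet appended has an unfinished visit, so it descends from $X$. The order is therefore topological. Hence $A$ holds the true strengths, every check passes, and the output is correct.

Conversely, suppose no error is raised. For a noise of $\mathcal H$, let $x$ be its vector of coefficients in $X_1,X_2,\dots$. If the first nonzero entry is $x_k$, the checks give $((I-A)x)_j=0$ for $j>k$. Triangularity gives the same for $j<k$. So $x$ is a multiple of a column of $(I-A)^{-1}$.

The vectors of the active variables' own noises are linearly independent, since they form a unit triangular matrix in a true topological order. Up to scale, they are therefore all the columns of $(I-A)^{-1}$.

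If some variable is unidentified, take the topologically last one. Its children are all active, and there are at least two. Its vector combines theirs with nonzero coefficients, so it is nonzero and is not a multiple of any column. This is a contradiction.

If $X_k$ is faulty, some noise occurs in both $X_k^+$ and $X_k^-$ and in no other surrogate. The checks then give $A_{jk}=0$ for all $j>k$, so $e_k$ is a column of $(I-A)^{-1}$. The active variable with this vector must be $X_k$ itself. By (F2), $X_k$ is a leaf of $\mathcal H$. This was excluded in Claim 1 of the proof of Thm. 5. ∎

**Proof of Theorem 8.** Under Asmp. 1, Thms. 5–7 give the correct output. Conversely, if no error is raised, Thms. 5 and 7 show that every variable lies in a sound block. Every latent variable then has two pure children and three neighbors, so Asmp. 1 holds.

*Tests.* Stage 1 uses at most $7\cdot7n$ tests. Let $m$ be the final size of $\mathbf C$. Sorting uses at most $m(\lceil\log_2m\rceil+2)$ tests, and checking uses fewer than $m$. The total is at most $m\log_2m+53n$. Always $m\le n$. Creating a latent variable shrinks $\mathbf C$ by one, so $m\le n-\ell$ under Asmp. 1.

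*Arithmetic.* We recognize candidates by Freivalds-style fingerprints. Give each active variable two random weights, and maintain the two weighted sums of each row of $s$. This costs $O(n^2)$ initially and $O(n)$ per change. Subtracting the terms for $U,V$ gives, in constant time, a $2\times2$ matrix that almost surely has the same rank and zero rows as $s(\{U,V\},\mathbf R)$.

After a change, only pairs containing the recorded parent need to be checked again. Indeed, on the other remaining rows, each removed column is a nonzero multiple of the parent's column. An examination takes $O(n)$ operations, using a stack for the deletion rule. So stage 1 takes $O(n^2)$ operations.

In stage 2, the definiteness check, inversion and factorization take $O(n^{\omega+\delta})$ operations (Bunch & Hopcroft, 1974). At each node of the search tree, store the sum of $\rho_YZ_Y$ over its unmarked variables. Each marking costs $O(n\log n)$, and writing down each test costs $O(n)$. These add $O(n^2\log n)$ operations in total. ∎
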